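\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the consistency of the covariance estimator\\ for linear models with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares in a linear model whose errors form a strictly stationary sequence satisfying Hannan's condition. Caron proved that a kernel estimator of the asymptotic covariance matrix is consistent, by reduction to a theorem of Caron and Dede on spectral density estimation. We give a short proof from first principles. The error is written as an absolutely convergent series of bounded martingale differences. Each pair of terms is handled one lag at a time, by orthogonality, and dominated convergence sums the pairs. The argument also removes Caron's condition linking the bandwidth to the tails of the errors.
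\end{abstract}

\section{Introduction}

The linear model
\[
Y=X\beta+\epsilon
\]
is often fitted to data collected over time, for which the errors are correlated. The least squares estimator then usually remains asymptotically normal, but its covariance matrix is not the one of the independent case. That matrix has to be estimated before a test or a confidence region can be trusted.

Hannan~\cite{hannan} proved asymptotic normality for stationary square integrable errors, independent of the design, under a projective condition which covers most short memory processes. In the same generality, Caron~\cite[Theorem~3.1]{caron} showed that a kernel estimator built from the residuals converges to the limiting covariance matrix. His theorem justifies the kernel method of the R package \texttt{slm}~\cite{slm}.

Kernel estimators of this kind have been studied under other dependence assumptions by Newey and West~\cite{nw}, Andrews~\cite{andrews}, Hansen~\cite{hansen}, and de Jong and Davidson~\cite{djd}, among others. Liu and Wu~\cite{liuwu} proved the consistency of spectral density estimates under Wu's physical dependence condition, which is stronger than Hannan's.

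The only proof of Caron's theorem that we know has two layers. In~\cite{caron}, a cross-periodogram bound reduces it to the consistency of a spectral density estimator. That consistency is taken from Caron and Dede~\cite[Theorem~3.1]{cd}, where it is proved for one kernel and a fixed design. Their proof replaces $\epsilon_t$ by $\E(\epsilon_t|\F_{t+m})-\E(\epsilon_t|\F_{t-m})$. It then devotes three lemmas to the approximation error, the fluctuation and the bias, and a further proposition to the residuals.

We replace both layers by one direct argument. The estimation error is a quadratic form in the errors, so we expand it along a series of \emph{bounded martingale differences}. For two such differences, the empirical cross-covariance at every lag but one is itself an average of martingale differences, hence of order $n^{-1/2}$. Caron's hypothesis leaves only $o(\sqrt n)$ lags, so the triangle inequality disposes of them. The one remaining lag is an ergodic average. No variance of a quadratic form is computed, there is no separate bias term, and no truncation level depends on $n$.

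The tools are classical. Summing over the projections of the error is the standard way to use Hannan's condition~\cite{hannan,dmv,cv}. Bounding a kernel estimator lag by lag is done in~\cite{nw,hansen}, under higher moment assumptions. Writing the kernel as a Fourier integral is a device used in~\cite{djd}, and the Fourier representation of the design weights appears in~\cite{caron}. The simplification comes from passing to bounded martingale differences first, which makes the crude lag-by-lag bound sufficient when only two moments are assumed.

Section~2 sets out Hannan's framework. Section~3 states the consistency theorem and its consequences, and Section~4 contains the proofs.

\section{Hannan's theorem}

\subsection{Notations and definitions}

The design $X$ is an $n\times p$ matrix, possibly random, with rows $x_1^\top,\dots,x_n^\top$. The sequence $(x_t)_{t\ge1}$ is independent of the error process, and conditioning on $X$ means conditioning on this sequence. We write $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$, and $\hat\beta$ for the least squares estimator. The Euclidean norm is $|\cdot|$ and the norm of $\LL^q(\Omega)$ is $\|\cdot\|_q$.

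Let $T$ be a bijective, bimeasurable, measure preserving map of $(\Omega,\F,\mathbb P)$. For a random variable $Z$, put $Z_t=Z\circ T^t$. The errors are $\epsilon_t=\epsilon_0\circ T^t$, with $\epsilon_0$ centered and in $\LL^2$. We set
\[
\gamma(k)=\E(\epsilon_0\epsilon_k),\qquad \Gamma_n=[\gamma(s-t)]_{1\le s,t\le n}.
\]
Let $\F_j=T^{-j}(\F_0)$, $j\in\Z$, be a nondecreasing filtration. Throughout, $\F_{-\infty}=\bigcap_j\F_j$ is trivial and $\epsilon_0$ is measurable for $\F_\infty=\bigvee_j\F_j$. The operators
\[
P_jZ=\E(Z|\F_j)-\E(Z|\F_{j-1})
\]
are mutually orthogonal projections of $\LL^2$. They preserve boundedness and satisfy $(P_jZ)_t=P_{j+t}Z_t$. By forward and backward martingale convergence, every $\F_\infty$-measurable $Z\in\LL^2$ satisfies
\begin{equation}\label{expand}
Z-\E Z=\sum_{j\in\Z}P_jZ\qquad\text{in }\LL^2.
\end{equation}

\subsection{Hannan's Central Limit Theorem}

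Hannan's condition on the errors is
\begin{equation}\tag{C1}\label{C1}
\sum_{j\in\Z}\|P_0\epsilon_j\|_2=\sum_{j\in\Z}\|P_j\epsilon_0\|_2<\infty .
\end{equation}
It implies $\sum_k|\gamma(k)|<\infty$; see \eqref{conseq} below.

Let $d_j(n)$ be the Euclidean norm of column $j$ of $X$, and $D(n)=\mathrm{diag}(d_1(n),\dots,d_p(n))$. For $k\ge0$, put
\[
R_n(k)=D(n)^{-1}\Big(\sum_{t=1}^{n-k}x_tx_{t+k}^\top\Big)D(n)^{-1},\qquad R_n(-k)=R_n(k)^\top .
\]
The conditions on the design are that, almost surely,
\begin{align}
&d_j(n)\to\infty\quad\text{for every }j,\tag{C2}\\
&\max_{t\le n}|x_{t,j}|/d_j(n)\to0\quad\text{for every }j,\tag{C3}\\
&R(k)=\lim_nR_n(k)\text{ exists for every }k,\tag{C4}\\
&R(0)\text{ is positive definite.}\tag{C5}
\end{align}
In particular $X^\top X$ is invertible for large $n$, and we consider only such $n$. Define
\[
C=R(0)^{-1}\Big(\sum_{k\in\Z}\gamma(k)R(k)\Big)R(0)^{-1}.
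\]
This is the matrix written $F^{-1}GF^{-1}$ in~\cite{caron}.

\begin{theo}[Hannan~\cite{hannan}]\label{clt}
Assume {\rm(C1)--(C5)}. Almost surely, the conditional law of $D(n)(\hat\beta-\beta)$ given $X$ converges weakly to $\mathcal N(0,C)$.
\end{theo}

We use this theorem only for Corollary~\ref{student}.

\section{Estimation of the covariance matrix}

Let $K$ be a real symmetric kernel with compact support, $K(0)=1$, and integrable Fourier transform. As usual, $K$ is taken in its continuous version, so that
\begin{equation}\label{kernel}
K(x)=\int_\R e^{ixy}\widehat K(y)\,dy\quad\text{for all }x,\qquad \kappa:=\int_\R|\widehat K(y)|\,dy<\infty .
\end{equation}
In~\cite{caron} the kernel is also nonnegative, which we do not need. Given bandwidths $h_n>0$ and the residuals $\hat\epsilon=Y-X\hat\beta$, put
\[
\hat\gamma^*_k=\frac1n\sum_{t=1}^{n-|k|}\hat\epsilon_t\hat\epsilon_{t+|k|},\qquad
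\widehat\Gamma^*_n=\Big[K\Big(\frac{s-t}{h_n}\Big)\hat\gamma^*_{s-t}\Big]_{1\le s,t\le n}.
\]
Caron's estimator of $C$ is
\[
C_n=\Psi_n\widehat\Gamma_n^*\Psi_n^\top,\qquad\text{where }\Psi_n=D(n)(X^\top X)^{-1}X^\top .
\]

\begin{theo}\label{main}
Assume {\rm(C1)--(C5)}, $h_n\to\infty$ and $h_n^2/n\to0$. Then, for all $j,l\in\{1,\dots,p\}$,
\[
\E\big(\,|(C_n-C)_{j,l}|\ \big|\,X\big)\longrightarrow0\qquad\text{almost surely.}
\]
\end{theo}

\begin{rem}
This contains Theorem~3.1 of~\cite{caron}, where the bandwidth assumptions are $h_n\to\infty$ and
\begin{equation}\label{caroncond}
h_n\,\E\Big(\epsilon_0^2\Big(1\wedge\frac{h_n}{n}\epsilon_0^2\Big)\Big)\longrightarrow0 .
\end{equation}
Indeed, the left side is at least $\min(h_n,h_n^2/n)\,\E(\epsilon_0^2\wedge\epsilon_0^4)$. So \eqref{caroncond} forces $h_n^2/n\to0$, unless $\epsilon_0=0$ almost surely, in which case $C_n=C=0$.
\end{rem}

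The two corollaries of~\cite{caron} follow. The second is the basis of the corrected Student and Fisher tests proposed there.

\begin{cor}\label{proba}
Under the hypotheses of Theorem~\ref{main}, $C_n\to C$ in probability.
\end{cor}

\begin{cor}\label{student}
If, in addition, $C$ is almost surely positive definite, then
\[
C_n^{-1/2}D(n)(\hat\beta-\beta)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,I_p).
\]
Here $C_n^{-1/2}$ is defined arbitrarily when $C_n$ is not positive definite.
\end{cor}

A small change in the proof gives more, although this is not needed for Caron's theorem. The range of bandwidths is then the one obtained by Liu and Wu~\cite{liuwu} under their stronger dependence condition.

\begin{prop}\label{wide}
Theorem~\ref{main} and its corollaries remain true when $h_n^2/n\to0$ is weakened to $h_n/n\to0$.
\end{prop}

\section{Proofs}

\subsection{Theorem~\ref{main}}

Call $U\in\LL^2$ a \emph{martingale difference at time $j$} if $P_jU=U$. Then $U_t$ is a martingale difference at time $j+t$. Hence the $U_t$ are orthogonal, and
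\begin{equation}\label{orth}
\Big\|\sum_{t=1}^nc_tU_t\Big\|_2=|c|\,\|U\|_2,\qquad c\in\mathbb C^n.
\end{equation}

\begin{lem}\label{atoms}
There are bounded martingale differences $U^1,U^2,\dots$, not necessarily at distinct times, such that $\epsilon_0=\sum_mU^m$ in $\LL^2$ and $S:=\sum_m\|U^m\|_2<\infty$.
\end{lem}

\begin{proof}
By \eqref{expand} and \eqref{C1}, it suffices to decompose each $W=P_j\epsilon_0$ into terms whose norms add up to at most $2\|W\|_2$. Choose $0=L_0\le L_1\le\cdots$ with $\|W\one_{|W|>L_m}\|_2\le2^{-m}\|W\|_2$. Then
\[
W=P_jW=\sum_{m\ge0}P_j\big(W\one_{L_m<|W|\le L_{m+1}}\big),
\]
and the term of index $m$ is bounded and has $\LL^2$ norm at most $2^{-m}\|W\|_2$.
\end{proof}

The lemma yields
\begin{equation}\label{conseq}
\|c^\top\epsilon\|_2\le S|c|\quad(c\in\R^n),\qquad\qquad\sum_k|\gamma(k)|\le S^2 .
\end{equation}
The first bound comes from \eqref{orth}. The second holds because, for each pair $(m,m')$, the covariance $\E(U^m_kU^{m'})$ is nonzero for at most one $k$.

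\begin{proof}[Proof of Theorem~\ref{main}]
By independence, we may fix a realization of the design satisfying (C2)--(C5) and treat it as deterministic. Sums over $k$ run over $|k|<n$.

\medskip\noindent\emph{Step 1: reduction to a scalar.}
The entries of $R_n(k)$ lie in $[-1,1]$, so (C4), (C5) and \eqref{conseq} give
\[
\Psi_n\Gamma_n\Psi_n^\top=R_n(0)^{-1}\Big(\sum_k\gamma(k)R_n(k)\Big)R_n(0)^{-1}\longrightarrow C .
\]
By polarization, it remains to show that $u^\top(\widehat\Gamma_n^*-\Gamma_n)u\to0$ in $\LL^1$, where $u=\Psi_n^\top z$ and $z\in\R^p$ is fixed. Since $|u|^2=z^\top R_n(0)^{-1}z$ is bounded, we may rescale $z$ so that $|u|\le1$.

Extend $u$ by zero outside $\{1,\dots,n\}$, and put
\[
r_k=\sum_su_su_{s+k},\qquad a_k=K(k/h_n)\,r_k .
\]
These numbers depend on $n$. We have $|r_k|\le1$ and $|a_k|\le\kappa$, and only $O(h_n)$ of the $a_k$ are nonzero. For $U,V\in\LL^2$, define
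\[
\hat\gamma_k(U,V)=\frac1n\sum_{t:\ 1\le t,\,t+k\le n}U_{t+k}V_t,\qquad
\Delta_n(U,V)=\sum_k\big(a_k\hat\gamma_k(U,V)-r_k\E(U_kV)\big).
\]
With $\hat\gamma_k=\hat\gamma_k(\epsilon_0,\epsilon_0)$, we have
\begin{equation}\label{split}
u^\top(\widehat\Gamma_n^*-\Gamma_n)u=\sum_ka_k(\hat\gamma_k^*-\hat\gamma_k)+\Delta_n(\epsilon_0,\epsilon_0).
\end{equation}

\medskip\noindent\emph{Step 2: the residuals.}
We have $\hat\epsilon=\epsilon-\Pi\epsilon$, where $\Pi=\sum_{q=1}^pe_qe_q^\top$ and $e_1,\dots,e_p$ is an orthonormal basis of the column space of $X$. As $|\hat\epsilon|\le|\epsilon|$, the Cauchy--Schwarz inequality gives
\[
|\hat\gamma_k^*-\hat\gamma_k|\le\frac2n\,|\epsilon|\,|\Pi\epsilon| .
\]
By \eqref{conseq}, $\E|\epsilon|^2\le nS^2$ and $\E|\Pi\epsilon|^2\le pS^2$. So each lag contributes $O(n^{-1/2})$, uniformly in $k$, and the sum in \eqref{split} has $\LL^1$ norm $O(h_n/\sqrt n)\to0$.

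\medskip\noindent\emph{Step 3: two bounded martingale differences.}
Let $U$ and $V$ be bounded martingale differences at times $j$ and $l$, and put $k_0=l-j$. We claim that
\begin{equation}\label{limit}
\|\Delta_n(U,V)\|_1\longrightarrow0 .
\end{equation}

If $k\ne k_0$, then $U_k$ and $V$ are bounded martingale differences at different times. Their product is therefore a martingale difference, at the later of the two times. Thus $\E(U_kV)=0$, and \eqref{orth} applied to $U_kV$ gives
\[
\|\hat\gamma_k(U,V)\|_2\le n^{-1/2}\|U\|_\infty\|V\|_2 .
\]
Together, these lags contribute $O(h_n/\sqrt n)\to0$.

The lag $k_0$ contributes $r_{k_0}\big(K(k_0/h_n)\hat\gamma_{k_0}(U,V)-\E Z\big)$, where $Z=U_{k_0}V$. Here $K(k_0/h_n)\to1$, so we only need the mean ergodic theorem $\hat\gamma_{k_0}(U,V)\to\E Z$ in $\LL^2$. It follows from \eqref{expand} and \eqref{orth}: for every $M$ and $n>|k_0|$,
\[
\Big\|\hat\gamma_{k_0}(U,V)-\frac{n-|k_0|}{n}\,\E Z\Big\|_2
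\le\frac1{\sqrt n}\sum_{|m|\le M}\|P_mZ\|_2+\Big\|\sum_{|m|>M}P_mZ\Big\|_2 .
\]
Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{limit}.

\medskip\noindent\emph{Step 4: dominated convergence.}
Keep $U$ and $V$ as in Step~3. We have $r_k=\int_{-\pi}^\pi e^{ik\lambda}g(\lambda)\,d\lambda$, where $g(\lambda)=\frac1{2\pi}|\sum_su_se^{is\lambda}|^2$ has integral $|u|^2\le1$. Combining this with \eqref{kernel}, and writing $\omega=\lambda+y/h_n$, we get
\[
\sum_ka_k\hat\gamma_k(U,V)=\int_\R\int_{-\pi}^{\pi}\frac1n\Big(\sum_{s=1}^ne^{is\omega}U_s\Big)\Big(\sum_{t=1}^ne^{-it\omega}V_t\Big)g(\lambda)\widehat K(y)\,d\lambda\,dy .
\]
By Cauchy--Schwarz and \eqref{orth}, this has $\LL^1$ norm at most $\kappa\|U\|_2\|V\|_2$. Since $\E(U_kV)=0$ for $k\ne k_0$, it follows that
\begin{equation}\label{dom}
\|\Delta_n(U,V)\|_1\le(\kappa+1)\|U\|_2\|V\|_2 .
\end{equation}

For fixed $n$, the map $\Delta_n$ is bilinear and continuous from $\LL^2\times\LL^2$ to $\LL^1$. Lemma~\ref{atoms} therefore gives
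\[
\|\Delta_n(\epsilon_0,\epsilon_0)\|_1\le\sum_{m,m'}\|\Delta_n(U^m,U^{m'})\|_1 .
\]
Each term tends to $0$ by \eqref{limit}. By \eqref{dom}, the terms are dominated by a series that does not depend on $n$ and has sum $(\kappa+1)S^2$. Hence $\|\Delta_n(\epsilon_0,\epsilon_0)\|_1\to0$, which with Step~2 and \eqref{split} completes the proof.
\end{proof}

\subsection{Corollaries~\ref{proba} and~\ref{student}}

\begin{proof}
For almost every realization of the design, Theorem~\ref{main} shows that $C_n\to C$ in conditional probability. If $C$ is positive definite, Theorem~\ref{clt} and Slutsky's lemma then show that the conditional law of $C_n^{-1/2}D(n)(\hat\beta-\beta)$ tends to $\mathcal N(0,I_p)$. Both corollaries follow on integrating over the design, by bounded convergence.
\end{proof}

\subsection{Proposition~\ref{wide}}

\begin{proof}
The hypothesis $h_n^2/n\to0$ was used only for the two bounds of order $h_n/\sqrt n$, in Steps~2 and~3. We improve each of them by treating the lags together.

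In Step~2, let $A=\frac1n[a_{s-t}]_{1\le s,t\le n}$. This matrix is symmetric, with operator norm $\|A\|\le\frac1n\sum_k|a_k|=O(h_n/n)$. We have
\[
\sum_ka_k(\hat\gamma_k-\hat\gamma_k^*)=\epsilon^\top A\epsilon-\hat\epsilon^\top A\hat\epsilon
=\sum_{q=1}^p\big(e_q^\top\epsilon\big)\big(e_q^\top A(2I_n-\Pi)\epsilon\big).
\]
By Cauchy--Schwarz and \eqref{conseq}, the $\LL^1$ norm of this is at most $2pS^2\|A\|\to0$.

In Step~3, write
\[
\sum_{k>k_0}a_k\hat\gamma_k(U,V)=\frac1n\sum_{s=1}^nU_sW^{(s)},\qquad
W^{(s)}=\sum_{1\le t\le n,\ t<s-k_0}a_{s-t}V_t .
\]
The variable $W^{(s)}$ is bounded and $\F_{j+s-1}$-measurable, so the terms $U_sW^{(s)}$ are orthogonal. By \eqref{orth}, each has squared $\LL^2$ norm at most $\|U\|_\infty^2\|V\|_2^2\sum_ka_k^2=O(h_n)$. The average thus has $\LL^2$ norm $O(\sqrt{h_n/n})\to0$. The lags $k<k_0$ are treated in the same way, with $U$ and $V$ exchanged.
\end{proof}

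\begin{thebibliography}{99}

\bibitem{andrews} D.~W.~K. Andrews. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59:817--858, 1991.

\bibitem{caron} E.~Caron. Asymptotic distribution of least square estimators for linear models with dependent errors. \emph{Statistics}, 53:885--902, 2019. arXiv:1806.05287.

\bibitem{cd} E.~Caron and S.~Dede. Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. \emph{Math. Methods Statist.}, 27:268--293, 2018. arXiv:1710.05963.

\bibitem{slm} E.~Caron, J.~Dedecker and B.~Michel. Linear regression with stationary errors: the R package slm. arXiv:1906.06583, 2019.

\bibitem{cv} C.~Cuny and D.~Voln\'y. A quenched invariance principle for stationary processes. arXiv:1202.4875, 2012.

\bibitem{djd} R.~M. de Jong and J.~Davidson. Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. \emph{Econometrica}, 68:407--423, 2000.

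\bibitem{dmv} J.~Dedecker, F.~Merlev\`ede and D.~Voln\'y. On the weak invariance principle for non-adapted sequences under projective criteria. \emph{J. Theoret. Probab.}, 20:971--1004, 2007.

\bibitem{hannan} E.~J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete}, 26:157--170, 1973.

\bibitem{hansen} B.~E. Hansen. Consistent covariance matrix estimation for dependent heterogeneous processes. \emph{Econometrica}, 60:967--972, 1992.

\bibitem{liuwu} W.~Liu and W.~B. Wu. Asymptotics of spectral density estimates. \emph{Econometric Theory}, 26:1218--1245, 2010.

\bibitem{nw} W.~K. Newey and K.~D. West. A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica}, 55:703--708, 1987.

\end{thebibliography}

\end{document}
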